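# The Cost of an Unknown Logistic Propensity Score for Statistical Query Learning from Positive and Unlabeled Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** When propensity scores are known and bounded away from zero, every statistical query learner can be run on positive and unlabeled data at polynomial cost. In practice the scores are unknown and are often modeled by a logistic function of $k$ attributes. This paper investigates what that change costs when the classes are deterministic. For scores bounded away from zero and one, we give an algorithm for arbitrary distributions whose running time has exponent $O(\sqrt k)$, where exhaustive methods have exponent $O(k)$. We also construct classes for which the cost is superpolynomial. This holds unconditionally for statistical query algorithms, and for all algorithms in the random oracle model. Finally, for logistic scores that take only the values $1/3$ and $2/3$, we prove that quasi-polynomial query cost always suffices if and only if the log-rank conjecture of communication complexity is true.

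## 1 Introduction

A disease registry lists some of the people who are ill and says nothing about the others. A fraud database contains only the cases that were caught. Both are positive and unlabeled (PU) data: a label certifies that an example is positive, while an example without a label can belong to either class.

The classical theory assumes that labels are *Selected Completely At Random* (SCAR), so that all positive examples have the same chance of being labeled [11]. It includes a general computational guarantee. Denis [9] showed that statistical query learners, which include most known noise-tolerant algorithms, can be adapted to such data.

Bekker, Robberechts and Davis [4] introduced the weaker *Selected At Random* (SAR) assumption, under which the labeling probability, or *propensity score*, depends on some of the attributes. Known scores can be handled by weighting. For unknown scores they offer two methods. One splits the data by the configuration of the $k$ propensity attributes, which is exponential in $k$ and requires discrete attributes. The other fits a logistic propensity model by expectation maximization, without a guarantee of finding the classifier. This leaves open whether efficient learnability survives the step from SCAR to an unknown logistic score.

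This paper addresses that problem for deterministic classes and for scores bounded away from zero and one. We answer three questions.

**Q1. Can the exponential dependence on $k$ be avoided?** Yes. Every statistical query learner can be converted into a learner for unknown logistic scores with exponent $O(\sqrt k)$. The attributes may be continuous, and no margin, norm bound or distributional assumption is needed (Theorem 1).

**Q2. Can the conversion be polynomial?** No. We construct a class that is learnable in polynomial time with known scores, but has superpolynomial statistical query cost with an unknown logistic score. In the random oracle model, the separation holds against all algorithms (Theorem 2).

**Q3. What determines the true cost?** A quasi-polynomial conversion would prove the log-rank conjecture. For logistic scores with values in $\{1/3,2/3\}$, quasi-polynomial query cost is equivalent to that conjecture (Theorem 3).

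## 2 Preliminaries

An instance $x\in X$ is drawn from an unknown distribution $D$. Its class is $y=f(x)\in\{0,1\}$, where $f$ belongs to a concept class $\mathcal C$. The learner observes $(x,s)$, where $s\in\{0,1\}$ and

$$\Pr(s=1\mid x)=f(x)\,e(x).$$

The function $e$ is the propensity score, and SCAR means that it is constant. The error of a hypothesis $h$ is $\Pr_D(h(x)\ne f(x))$. Algorithms may be randomized and must succeed with probability at least $2/3$.

A *statistical query* (SQ) asks for the expectation of a $[-1,1]$-valued function of an example, and may receive any answer within a given tolerance [15].

**Definition 1 (SQ Learner).** An SQ learner of size $q\ge2$ for $\mathcal C$ makes at most $q$ queries of tolerance $1/q$ about fully labeled examples $(x,y)$. For every $D$ and every $f\in\mathcal C$, it returns a hypothesis with error at most $1/4$.

**Definition 2 (Query Cost on PU Data).** An SQ algorithm for PU data may draw instances $x\sim D$, but accesses $s$ only through statistical queries about $(x,s)$. It has query cost $T$ if it draws at most $T$ instances and makes at most $T$ queries of tolerance $1/T$.

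Such an algorithm can be simulated with $T^{O(1)}$ PU examples. Running times charge unit cost for real arithmetic, elementary functions and random draws. The running time of an SQ learner includes evaluating its queries and its hypothesis at an instance.

## 3 Logistic Labeling Mechanisms

We write $z=z(x)\in\mathbb R^k$ for the propensity attributes, with $k\ge1$, and $\sigma(u)=1/(1+\exp(-u))$.

**Definition 3 (Logistic Propensity Score).** A score is logistic with overlap $c>0$ if

$$e(x)=\sigma(b_0+b\cdot z)\qquad\text{and}\qquad c\le e(x)\le1-c\quad\text{almost surely}.$$

The propensity attributes may include everything that the classifier uses. Because the classes are deterministic, $f$ is always identifiable: it equals one exactly where $\Pr(s=1\mid x)>0$. The difficulty is computational.

### 3.1 Case 1: The Score Is Known

The weighting scheme of [4] gives, for every query $\phi$,

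$$\mathbb E\,\phi(x,y)=\mathbb E\Big[\phi(x,0)+\frac{s}{e(x)}\big(\phi(x,1)-\phi(x,0)\big)\Big].$$

An SQ learner therefore runs on PU data with a loss of only $O(1/c)$ in tolerance. This includes SCAR data with a known label frequency.

### 3.2 Case 2: The Score Is Unknown

The identity above needs $e$ to an accuracy of about $1/q$, and a grid search over the coefficients has exponent linear in $k$. Regressing $s$ on $z$ need not help. If the fraction of positives at $z$ is proportional to $1/e$, then the label rate is constant. The next section studies this case.

## 4 Learning with an Unknown Logistic Score

We state the results and explain their main ideas here. Complete proofs are in the appendix.

### 4.1 Stratification by Random Hyperplanes

**Theorem 1 (Subexponential Learning).** *Let $\mathcal C$ have an SQ learner of size $q$, and let $0<\varepsilon<1$. There is an SQ algorithm for PU data that learns $\mathcal C$ to error $\varepsilon$, under every distribution and every unknown logistic score with overlap $c$, at query cost*

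$$\Big(\frac{kq}{c\,\varepsilon}\Big)^{O(\sqrt k)}.$$

*Its running time is at most a factor of the same form times that of the SQ learner.*

For example, linear classifiers on $d$ attributes with $B$-bit values have polynomial SQ learners [5]. They can therefore be learned in time $(kdB/(c\varepsilon))^{O(\sqrt k)}$, without a margin. The theorem also holds for log-linear scores with overlap $c$, such as those in the experiments of [4].

The algorithm maintains an estimate $g(x)$ of $\Pr(s=1\mid x)$ and repeatedly looks for a function that correlates with the residual $s-g$. It forms a stratum from $O(\sqrt k\log(kq/(c\varepsilon)))$ random hyperplanes. The score need not be constant on this stratum. It is enough that $e-g$ has essentially one sign there.

If $e<g$, the stratum has too few labels, which is directly visible. If $e>g$, we run the SQ learner as though the classes in the stratum were fair coin flips. They are not, and one of the learner's queries must reveal this. Further random hyperplanes turn that query into a function correlated with the residual.

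### 4.2 A Separation Between Known and Unknown Scores

**Theorem 2 (Superpolynomial Separation).** *For infinitely many $k$ there is a class $\mathcal C_k$ on a finite domain, with $k$ binary propensity attributes and a description of size $k^{O(1)}$, such that:*

*(a) Given the description, an SQ algorithm learns $\mathcal C_k$ from fully labeled data to error $\varepsilon$, under every distribution, in time $(k/\varepsilon)^{O(1)}$. Hence $\mathcal C_k$ is learnable in time $(k/(c\varepsilon))^{O(1)}$ under every known score $e\ge c$.*

*(b) Under the uniform distribution and an unknown logistic score with values in $\{1/3,2/3\}$, learning $\mathcal C_k$ to error $1/k$ requires query cost at least $k^{(\log k)^{1/5}}$.*

*(c) There is a variant of $\mathcal C_k$, defined using a public random oracle, for which (a) holds and the bound in (b) applies to all algorithms. Here the cost counts examples and oracle calls, including the calls needed for one prediction, and the success probability includes the choice of oracle.*

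A score with two values is logistic when the indicator of its high value is affine in $z$. A family of such scores is therefore a Boolean matrix of low rank, with one row per score and one column per instance.

We choose this matrix to have no large all-one submatrix, and we place negative examples only where the score is high. Any large set of negatives then narrows the score down to a short list, from which the classifier can be found. The unknown score hides this information: it doubles the labeling probability exactly where half of the examples are negative.

### 4.3 The Log-Rank Conjecture

Let $\mathrm{cc}(k)$ be the largest deterministic communication complexity of a 0/1 matrix of real rank at most $k$. Each such matrix can be partitioned into at most $2^{\mathrm{cc}(k)}$ constant submatrices. The *log-rank conjecture* of Lovász and Saks [16] asserts that $\mathrm{cc}(k)\le(\log k)^{O(1)}$.

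Let $\Delta(k)$ be the least number such that every such matrix has a constant submatrix containing at least a $2^{-\Delta(k)}$ fraction of its entries. Nisan and Wigderson [21] (see also [17]) proved that

$$\mathrm{cc}(k)=O\big(\log^2k+\Delta(k)\log k\big).\tag{1}$$

**Theorem 3 (Equivalence with the Log-Rank Conjecture).** *Consider unknown logistic scores on $k\ge2$ attributes whose values are almost surely in $\{1/3,2/3\}$.*

*(a) Every class with an SQ learner of size $q$ can be learned to error $\varepsilon$ at query cost $(2^{\mathrm{cc}(k+1)}kq/\varepsilon)^{O(1)}$.*

*(b) Some class with an SQ learner of size $k^{O(1)}$ requires query cost $\Omega(2^{\Delta(k-1)/6}/k)$ for error $1/32$.*

*Consequently, the log-rank conjecture holds if and only if query cost $\exp\big((\log(kq/\varepsilon))^{O(1)}\big)$ suffices for all classes with an SQ learner of size $q$ and all these scores.*

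Theorem 3 concerns query cost and does not bound running time. Its lower bound also applies to algorithms for general logistic scores. Thus, replacing $\sqrt k$ in Theorem 1 by $k^{1/2-\delta}$, for a constant $0<\delta<1/2$, would give $\mathrm{cc}(k)=O(k^{1/2-\delta}\log^2k)$. The best bound we know of is $O(\sqrt k)$ [17, 24].

## 5 Related Work

The closest general guarantees assume known structure. Denis [9] treats SCAR data, and the weighting of [4] treats known scores. Decatur [8] and Ralaivola et al. [22] study classification noise that is constant on the cells of a given partition. In our setting the level sets of the score are unknown and can form a continuum.

Statistical results for SAR data include risk bounds [7] and identifiability of the double logistic model [13]. More generally, bounded label noise permits learning from polynomially many examples when computation is unrestricted [19]. These results do not give efficient algorithms.

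Halfspaces are hard to learn under adversarial instance-dependent noise, both for SQ algorithms [20] and under lattice assumptions [10]. Those results do not restrict the noise to a logistic function of the attributes. Theorem 2 imposes this restriction, at the price of using a specially constructed class.

Alman, Patel and Servedio [1] and Lu [18] use Gaussian caps to learn intersections of two halfspaces from noiseless labels in time $2^{\tilde O(\sqrt d)}$. Theorem 1 has related geometry, but it handles PU labels and any SQ-learnable class.

Several of our tools are borrowed:

- The use of random hyperplanes follows Rothvoss's proof [23] of Lovett's bound [17].
- The residual updates are the boosting argument of [25].
- Running an SQ algorithm on reference answers is standard [6, 12].
- The matrix in Lemma 4 uses Ambainis's function [3], composed as in [21], and the density argument of [14].
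- Subsampling a low-rank configuration goes back at least to Alon and Szegedy [2].

## 6 Conclusions

For deterministic classes with an SQ learner, an unknown logistic score with overlap can be handled with exponent $O(\sqrt k)$, but not always at polynomial query cost. Improving the power of $k$ in that exponent would improve the bound on the log-rank problem. For scores with values in $\{1/3,2/3\}$, quasi-polynomial query cost is equivalent to the log-rank conjecture.

Our results do not cover overlapping classes. They also leave open whether linear classifiers in particular can be learned in polynomial time under an unknown logistic score.

## References

1. Alman, J., Patel, S., Servedio, R.A.: Learning functions of halfspaces. STOC (2026)
2. Alon, N., Szegedy, M.: Large sets of nearly orthogonal vectors. Graphs and Combinatorics (1999)
3. Ambainis, A.: Polynomial degree vs. quantum query complexity. JCSS (2006)
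4. Bekker, J., Robberechts, P., Davis, J.: Beyond the selected completely at random assumption for learning from positive and unlabeled data. ECML PKDD (2019), arXiv:1809.03207
5. Blum, A., Frieze, A., Kannan, R., Vempala, S.: A polynomial-time algorithm for learning noisy linear threshold functions. Algorithmica (1998)
6. Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y., Rudich, S.: Weakly learning DNF and characterizing statistical query learning using Fourier analysis. STOC (1994)
7. Coudray, O., Keribin, C., Massart, P., Pamphile, P.: Risk bounds for positive-unlabeled learning under the selected at random assumption. JMLR (2023)
8. Decatur, S.E.: PAC learning with constant-partition classification noise and applications to decision tree induction. ICML (1997)
9. Denis, F.: PAC learning from positive statistical queries. ALT (1998)
10. Diakonikolas, I., Kane, D.M., Manurangsi, P., Ren, L.: Cryptographic hardness of learning halfspaces with Massart noise. NeurIPS (2022)
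11. Elkan, C., Noto, K.: Learning classifiers from only positive and unlabeled data. KDD (2008)
12. Feldman, V.: A complete characterization of statistical query learning with applications to evolvability. JCSS (2012)
13. Furmańczyk, K., Mielniczuk, J., Rejchel, W., Teisseyre, P.: Double logistic regression approach to biased positive-unlabeled data. arXiv:2209.07787
14. Göös, M., Lovett, S., Meka, R., Watson, T., Zuckerman, D.: Rectangles are nonnegative juntas. SIAM J. Comput. (2016)
15. Kearns, M.: Efficient noise-tolerant learning from statistical queries. JACM (1998)
16. Lovász, L., Saks, M.: Lattices, Möbius functions and communication complexity. FOCS (1988)
17. Lovett, S.: Communication is bounded by root of rank. JACM (2016)
18. Lu, S.: Learning intersections of two halfspaces. arXiv:2612.19653
19. Massart, P., Nédélec, É.: Risk bounds for statistical learning. Annals of Statistics (2006)
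20. Nasser, R., Tiegel, S.: Optimal SQ lower bounds for learning halfspaces with Massart noise. COLT (2022)
21. Nisan, N., Wigderson, A.: On rank vs. communication complexity. Combinatorica (1995)
22. Ralaivola, L., Denis, F., Magnan, C.N.: CN = CPCN. ICML (2006)
23. Rothvoss, T.: A direct proof for Lovett's bound on the communication complexity of low rank matrices. arXiv:1409.6366
24. Sudakov, B., Tomon, I.: Matrix discrepancy and the log-rank conjecture. arXiv:2311.18524
25. Trevisan, L., Tulsiani, M., Vadhan, S.: Regularity, boosting, and efficiently simulating every high-entropy distribution. CCC (2009)

## Appendix A. Proof of Theorem 1

Set

$$P=\frac{kq}{c\varepsilon},\quad \lambda=\frac{c\varepsilon}{4},\quad U=2\ln\frac1\lambda,\quad \tau=\frac1{8q},\quad \gamma=\frac1{60\sqrt k},\quad \kappa=\frac{\gamma\lambda^2}{4}.$$

### A.1 Running the Learner on Coin Flips

Let $Q$ be a distribution on $X$. A *reference run* on $Q$ answers each query $\phi$ of the SQ learner with an estimate, accurate to $1/(2q)$, of $\mathbb E_Q[\phi(x,0)+\phi(x,1)]/2$. We enforce the learner's query and time bounds, and take $h\equiv0$ if it gives no output. Let $\Phi$ consist of the constant $1$, the output $h$, and the functions $\phi(\cdot,0)$ and $\phi(\cdot,1)$ for all its queries.

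**Lemma 1.** *Fix integrable $w_0,w_1\ge0$ such that $w_y$ vanishes outside $\{f=y\}$. With probability at least $2/3$, some $\varphi\in\Phi$ and $y\in\{0,1\}$ satisfy $|\mathbb E_Q[(w_y-1)\varphi]|>\tau$.*

*Proof.* We may assume $|\mathbb E_Qw_y-1|\le\tau$ for both $y$, since otherwise $\varphi=1$ works. Let $D_y$ be the distribution proportional to $w_yQ$, and let $D'=(D_0+D_1)/2$.

Consider the oracle for $(D',f)$ that returns the reference answer whenever it is valid, and the true value otherwise. Against this oracle the learner has error at most $1/4$ with probability at least $2/3$.

Suppose the conclusion fails in the reference run. Then $|\mathbb E_{D_y}\varphi-\mathbb E_Q\varphi|\le2\tau$ for all $\varphi\in\Phi$. All reference answers are therefore valid, and the two runs coincide. The error of $h$ under $D'$ is

$$\tfrac12\big(1-\mathbb E_{D_1}h+\mathbb E_{D_0}h\big)\ge\tfrac12-2\tau>\tfrac14.$$

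Hence the conclusion fails with probability at most $1/3$. ∎

### A.2 The Outer Loop

For $g:X\to[0,1-c]$, let $X_+=\{g\ge\lambda\}$. On $X_+$ define

$$\xi=(1,z,\operatorname{logit}g),\qquad u=\operatorname{logit}e-\operatorname{logit}g=\theta\cdot\xi,\qquad\theta=(b_0,b,-1).$$

Outside $X_+$, put $\xi=0$ and $u=0$. Then $|u|\le U$, and on $X_+$ the mean value theorem gives

$$\lambda|u|/2\le|e-g|\le|u|.\tag{2}$$

A *test* is a function $\psi:X\to[-1,1]$. Its *residual* is $|\mathbb E[(s-g)\psi]|$.

**Lemma 2.** *Let $0<\rho\le\lambda$. Suppose a procedure, given any $g$ with $\mathbb Eu^2\ge\lambda^2$, returns with probability at least $\rho$ a list containing a test of residual greater than $\rho$. Then $f$ can be learned to error $\varepsilon$ with $\rho^{-O(1)}$ calls to the procedure and one query of tolerance $\rho/4$ per test.*

*Proof.* Start from $g=0$. In each round, call the procedure $O(\rho^{-1}\log(1/\rho))$ times. Add the indicators of $X_+$ and of its complement to the resulting tests, and estimate every $\mathbb E[(s-g)\psi]$.

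If an estimate has absolute value at least $3\rho/4$, add $\pm\rho\psi/2$ to $g$, using the sign of the estimate, and clip to $[0,1-c]$. The true residual is at least $\rho/2$, and $fe\in[0,1-c]$. Hence $\mathbb E(g-fe)^2$ decreases by at least $\rho^2/4$. There are at most $4/\rho^2$ such rounds.

Otherwise, output the indicator of $X_+$. All tested residuals are then at most $\rho$. By a union bound over the rounds, with probability at least $2/3$ the algorithm stops only when $\mathbb Eu^2<\lambda^2$. In that case,

$$c\Pr(f=0,\,X_+)\le\mathbb E[(e-s)1_{X_+}]\le\mathbb E|u|+\rho\le2\lambda,$$

$$c\Pr(f=1,\,X\setminus X_+)\le\mathbb E[s\,1_{X\setminus X_+}]\le\lambda+\rho\le2\lambda.$$

The error is at most $4\lambda/c=\varepsilon$. ∎

It remains to give such a procedure with $\rho=P^{-O(\sqrt k)}$. Assume from now on that $\mathbb Eu^2\ge\lambda^2$.

### A.3 Normalizing the Attributes

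Draw $n=\lceil96kU^2/\lambda^2\rceil$ instances and form $\Sigma=\sum_i\xi_i\xi_i^\top$. Let $\ell(x)=\xi^\top\Sigma^+\xi$ if $\xi$ is in the range of $\Sigma$, and let $\ell(x)=\infty$ otherwise. Call $x\in X_+$ *regular* if $\ell(x)\le1$.

For regular $x$, let $\beta(x)$ be the least number of the form $2^{-i}$, $i\ge0$, that is at least $\max(\ell(x),1/n)$. Define the unit vector

$$\zeta(x)=\beta^{-1/2}\Big((\Sigma^+)^{1/2}\xi,\ \sqrt{\beta-\ell}\Big).$$

A *layer* is the set of regular points with a given value of $\beta$. The procedure picks one of the at most $1+\log_2n$ layers uniformly at random.

For the analysis, let $v=\Sigma^{1/2}\theta$, so that $\|v\|^2=\sum_iu_i^2$. The leverages of $n+1$ vectors in $\mathbb R^{k+2}$ sum to at most $k+2$. The leverage of a fresh vector is $\ell/(1+\ell)$, read as $1$ when $\ell=\infty$. By exchangeability, the expectation of $\min(\ell,1)$ is at most $6k/n$. By Markov's inequality, with probability at least $1/2$ the sample satisfies both

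$$\mathbb E_x\min(\ell,1)\le24k/n\qquad\text{and}\qquad\|v\|^2\le4n\,\mathbb Eu^2.$$

Fix such a sample. Then $\mathbb E[\beta\,1_{\rm regular}]\le50k/n$. Each of the following sets contributes at most $\mathbb Eu^2/4$ to $\mathbb Eu^2$:

- The irregular points of $X_+$, because $24kU^2/n\le\lambda^2/4$.
- The points with $|u|<\lambda/2$.
- The regular points with $|u|<2\gamma\|v\|\sqrt\beta$, because they contribute at most $800k\gamma^2\,\mathbb Eu^2$.

The remaining points have mass at least $\lambda^2/(4U^2)$. In particular $v\ne0$, since $u=v\cdot(\Sigma^+)^{1/2}\xi$ on regular points.

Consequently there are a layer and a choice of sign in $\hat v=\pm(v,0)/\|v\|$ with the following properties. Write $\omega=\hat v\cdot\zeta$. The points of the layer with $\omega\ge2\gamma$ have mass at least

$$p=\frac{\lambda^2}{8U^2(1+\log_2n)}.$$

Throughout the layer, with the chosen sign,

$$u=\pm\nu\omega,\qquad\text{where }\nu=\|v\|\sqrt\beta\in[\lambda/2,\ U/(2\gamma)].\tag{3}$$

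The bounds on $\nu$ follow from any point with $\omega\ge2\gamma$ and $\lambda/2\le|u|\le U$. We condition on picking this layer.

### A.4 Choosing a Stratum

Define

$$L=\ln\frac4{\kappa\tau},\quad t=\frac{L+U}{\gamma},\quad I_0=\Big\lceil\frac{2L}{\lambda\gamma}\Big\rceil,\quad\delta=\min\Big(\frac\kappa4,\frac{\tau\lambda c}{4(I_0+2)}\Big),\quad T=\Big\lceil\pi t+\frac\pi\gamma\ln\frac2{p\delta}\Big\rceil.$$

Here $I_0$, $1/\delta$ and $1/p$ are $P^{O(1)}$, while $t$ and $T$ are $O(\sqrt k\log P)$.

Draw independent standard Gaussian vectors $G_1,\dots,G_T$. The stratum $W$ consists of the points of the layer with $G_i\cdot\zeta\ge0$ for all $i$. Let $Q$ be $D$ conditioned on $W$.

With probability $2^{-T}$, all $G_i\cdot\hat v\ge0$. Conditioned on this event, a point of the layer lies in $W$ with probability $A(\omega)^T$, where

$$A(\omega)=\frac12+\frac{\arcsin\omega}{\pi}.$$

Put $B(x)=1\{\omega<\gamma\}\exp(t(\gamma-\omega))$. Since $(\ln A)'\ge1/\pi$ and $T\ge\pi t$,

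$$A(\omega)^TB(x)\le A(2\gamma)^T\exp(-T\gamma/\pi)\le A(2\gamma)^T\,p\delta/2.$$

Thus the random variable $D(W)-\mathbb E_x[1_WB]/\delta$ has conditional expectation at least $A(2\gamma)^Tp/2\ge2^{-T}p/2$. It is at most one. With conditional probability at least $2^{-T}p/4$, it is therefore at least $2^{-T}p/4$, which gives

$$D(W)\ge2^{-T}p/4\qquad\text{and}\qquad Q(\omega<\gamma)\le\mathbb E_QB\le\delta.\tag{4}$$

We condition on (4). By (2) and (3), $|e-g|\ge\kappa$ at all points of $W$ with $\omega\ge\gamma$.

### A.5 Finding a Test

The procedure performs a reference run on $Q$, estimating its answers by rejection sampling with a fixed budget. Under (4), $P^{O(\sqrt k)}$ draws make all answers accurate with probability at least $0.9$.

It then draws Gaussian vectors $G'_1,\dots,G'_d$, where $d=\lceil\log_2(4I_0\exp(12t)/(\tau\lambda c))\rceil$. It returns all tests

$$1_W\cdot\varphi\cdot m\cdot\prod_{j=1}^{i}\operatorname{sign}(G'_j\cdot\zeta),\tag{5}$$

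where $\varphi\in\Phi$, $0\le i\le d$, and

$$m\in\Big\{1,\ \frac\lambda g,\ \frac c{1-g},\ \frac{\lambda c}{g(1-g)}\Big\}.$$

By (4), it suffices to find a test whose residual under $Q$ is at least $P^{-O(\sqrt k)}$.

**The sign in (3) is negative.** Then $\mathbb E_Q(s-g)\le\mathbb E_Q(e-g)\le-\kappa(1-\delta)+\delta\le-\kappa/2$. The test $1_W$ works.

**The sign in (3) is positive.** Apply Lemma 1 with

$$w_1=\frac{fe}{g},\qquad w_0=1\{\omega\ge\gamma\}\frac{(1-f)e}{e-g}.$$

Allowing for inaccurate estimates, its conclusion holds with probability at least $1/2$. If it holds for $y=1$, then $|\mathbb E_Q[(s-g)\varphi/g]|>\tau$ and we are done. Suppose it holds for $y=0$.

Where $\omega\ge\gamma$, we have $w_0-1=(g-fe)/(e-g)$. The logistic form of $e$ gives

$$\frac1{e-g}=\frac1{1-g}+\frac{1}{g(1-g)(\exp(u)-1)}=\frac1{1-g}+\frac1{g(1-g)}\sum_{j\ge1}\exp(-j\nu\omega).\tag{6}$$

Let $R(x)$, defined on all of $W$, be the right-hand side with the sum truncated at $I=\lceil L/(\nu\gamma)\rceil$. By (3), $I\le I_0$ and $I\nu\le t$.

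Where $\omega\ge\gamma$, the truncation error is at most $\exp(-I\nu\gamma)/\kappa\le\tau/4$. Where $\omega<\gamma$, we have $w_0=0$ and $0\le R\le(I_0+1)B/(\lambda c)$. Hence (4) gives

$$\mathbb E_Q\big|w_0-1-(g-fe)R\big|\le\frac\tau4+\frac{\delta(I_0+2)}{\lambda c}\le\frac\tau2.$$

It follows that

$$|\mathbb E_Q[(s-g)\varphi R]|\ge\tau/2.\tag{7}$$

Let $a=(2/\pi)\arcsin\omega$. The truncated sum is the entire function

$$F(a)=\sum_{j=1}^I\exp\big(-j\nu\sin(\pi a/2)\big).$$

On the complex disc $|a|\le2$, we have $|\sin(\pi a/2)|\le\sinh\pi<12$. By Cauchy's estimate, the $i$-th Taylor coefficient of $F$ has absolute value at most $I_0\exp(12t)2^{-i}$. Truncating $F$ at degree $d$ therefore changes $R$ by at most $\tau/4$.

By (7), either $|\mathbb E_Q[(s-g)\varphi/(1-g)]|\ge\tau/8$, and we are done, or some $i\le d$ satisfies

$$\Big|\mathbb E_Q\frac{(s-g)\,\varphi\,a^i}{g(1-g)}\Big|\ge\frac{\tau}{16I_0\exp(12t)}.$$

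Finally,

$$a^i=\mathbb E_{G'}\prod_{j=1}^i\operatorname{sign}(G'_j\cdot\hat v)\operatorname{sign}(G'_j\cdot\zeta).$$

The signs involving $\hat v$ do not depend on $x$. The corresponding test in (5) thus has expected residual at least $P^{-O(\sqrt k)}$ under $Q$. A residual is at most one, so it reaches half its expectation with probability at least $P^{-O(\sqrt k)}$.

Each event on which we conditioned has probability at least $P^{-O(\sqrt k)}$. Lemma 2 now applies with $\rho=P^{-O(\sqrt k)}$. The function $g$ is evaluated by replaying its updates in order, which gives the stated running time. ∎

For a log-linear score $e=\exp(b_0+b\cdot z)$, replace $\operatorname{logit}$ by $\ln$. Inequality (2) still holds, and (6) becomes $1/(e-g)=g^{-1}\sum_{j\ge1}\exp(-ju)$. The rest of the proof is the same, with the multiplier $\lambda/g$ in the last step.

## Appendix B. Proof of Theorem 2

The *density* of a submatrix is the fraction of all entries that it contains.

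### B.1 From a Matrix to a Concept Class

**Lemma 3.** *Let $H$ be a 0/1 matrix of rank at most $k_0$. Suppose at least half its entries are ones and every all-one submatrix has density at most $2^{-\Delta}$. Let $r\ge1$ be an integer and $N$ a power of two, with $M=N^r\le2^{\Delta/2}$. Put*

$$k=k_0^r,\qquad m=k_0+4+\lceil(k_0+1)\log_2(M+1)\rceil.$$

*There is a class on $M$ instances, with $k$ binary propensity attributes, such that:*

*(i) From fully labeled data it is learnable to error $\varepsilon$, under every distribution, with a number of queries and an inverse tolerance of $(m^r/\varepsilon)^{O(1)}$.*

*(ii) Under the uniform distribution and an unknown logistic score with values in $\{1/3,2/3\}$, error $4^{-r}/8$ requires query cost at least $M^{1/3}/(70k\,16^r)$.*

*Proof.*

**Subsampling.** Draw $N$ rows and $M$ columns of $H$ uniformly and independently, with replacement. We claim that, with positive probability, the sampled matrix has at least a quarter of its entries equal to one and has no all-one $m\times m$ submatrix.

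The first property has probability at least $1/3$, since the expected fraction of ones is at least $1/2$.

For the second, fix a set $S$ of at most $k_0+1$ sampled column indices and condition on those columns. In the full matrix $1-H$, consider all columns in their span and all rows that vanish on them. Together these form an all-one submatrix of $H$. They therefore include at most a $1/M$ fraction of the columns or at most a $1/M$ fraction of the rows.

Put $m'=m-k_0-1$. The probability that $m'$ further sampled indices fall in this small side is at most $\binom M{m'}M^{-m'}\le2^{1-m'}$. Since $1-H$ has rank at most $k_0+1$, every sampled all-one $m\times m$ submatrix gives such an event for some $S$. The total probability is at most $(M+1)^{k_0+1}2^{1-m'}\le1/4$. This proves the claim. The argument needs only $m$-wise independence of the columns.

**The class.** Identify the column indices with $X=\{0,1\}^{\log_2M}$, and call the sampled rows $H_1,\dots,H_N$. Choose among them a basis of maximal volume. By Cramer's rule, every row is a combination of the basis rows with coefficients in $[-1,1]$.

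Let $z_1,\dots,z_k$ be the $r$-fold products of basis rows, padded with zero functions if necessary. For $J=(j_1,\dots,j_r)\in[N]^r$, we can then write

$$H_J:=H_{j_1}\cdots H_{j_r}=\sum_{i=1}^ka_{J,i}z_i,\qquad|a_{J,i}|\le1.$$

Identify $J$ with a string of $\log_2M$ bits and put $\chi_J(x)=(-1)^{\langle J,x\rangle}$. Define

$$f_J(x)=0\iff H_J(x)=1\text{ and }\chi_J(x)=-1,\qquad e_J=\sigma\big((2H_J-1)\ln2\big).$$

The score $e_J$ is logistic in $z$ and takes the values $1/3$ and $2/3$. Moreover,

$$f_Je_J=\tfrac13+\tfrac13H_J\chi_J.\tag{8}$$

**Proof of (i).** Let $\vartheta=\varepsilon/(2m)$. Search the binary tree of prefixes of $x$, querying the negative mass of each prefix with tolerance $\vartheta/4$. Keep a prefix if its estimate is at least $3\vartheta/4$. At most $2/\vartheta$ prefixes survive per level. The surviving leaves are negative and include all negative points of mass at least $\vartheta$. Let $h_0$ be negative exactly on these leaves.

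Next, estimate $\mathbb E[(1-y)(1-H_j)]$ for all $j$ to accuracy $\varepsilon/(8m)$. By linearity, $k_0+1$ queries of tolerance $\varepsilon/(8m(k_0+1))$ suffice. Keep the rows whose estimate is at most $\varepsilon/(8m)$. Every entry of the true $J$ is kept, and each kept row vanishes on negative mass at most $\varepsilon/(4m)$.

Suppose $h_0$ has error greater than $\varepsilon$. Then the negative points of individual mass below $\vartheta$ have total mass above $\varepsilon$. Any $m$ kept rows would all equal one on at least $3\varepsilon/4$ of this mass, and hence on at least $m$ points. This is impossible, so fewer than $m$ rows are kept.

The learner takes $h_0$ as a candidate. If fewer than $m$ rows are kept, it also takes every $f_{J'}$ whose entries are kept rows. Some candidate has error at most $\varepsilon$. Estimating the errors of these at most $m^r+1$ candidates with tolerance $\varepsilon/2$ finds one with error at most $2\varepsilon$. Rescaling $\varepsilon$ proves (i).

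**Proof of (ii).** In the reference distribution, $x$ is uniform and $s$ is an independent Bernoulli variable with mean $1/3$. By (8), the expectation of a query $\phi$ under $(f_J,e_J)$ differs from its reference value by

$$d_J(\phi)=\tfrac13\sum_ia_{J,i}\,\mathbb E_x\big[(\phi(x,1)-\phi(x,0))z_i\chi_J\big].$$

Cauchy–Schwarz and Parseval's identity give $\sum_Jd_J(\phi)^2\le k^2$.

By Jensen's inequality, the average of $\mathbb EH_J$ over $J$ is at least $4^{-r}$. Hence the set $\mathcal J=\{J:\mathbb EH_J\ge4^{-r}/2\}$ has at least $4^{-r}M/2$ elements.

Consider an algorithm of query cost $T$, and put $T'=\max(T,37\cdot4^r)$. The oracle returns the reference value whenever it is within $1/T'$ of the truth, and returns the truth otherwise.

Fix the algorithm's coins and its unlabeled instances, which are independent of $J$. Run it on reference answers and call its output $h$. Append the two queries $s$ and $(1/3-s)1\{h=0\}$. For all but $(T'+2)k^2T'^2$ values of $J$, every one of these queries has $|d_J|\le1/T'$.

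Take such a $J\in\mathcal J$. The real run also outputs $h$. The query $s$ shows that $|\mathbb EH_J\chi_J|\le3/T'$, so the negative mass is

$$\mu_J=\tfrac12\mathbb E[H_J(1-\chi_J)]\ge\frac{4^{-r}}4-\frac3{2T'}.$$

If $h$ has error at most $4^{-r}/8$, then

$$\mathbb E\big[(\tfrac13-s)1\{h=0\}\big]\ge\tfrac13\big(\mu_J-4^{-r}/8\big).\tag{9}$$

The right-hand side exceeds $1/T'$, whereas the reference value is zero. This contradicts the choice of $J$, so $h$ fails.

Success probability $2/3$ for every $J$ therefore requires $2k^2T'^3\ge\frac23|\mathcal J|\ge4^{-r}M/3$. Together with $T'\le37\cdot4^rT$, this proves (ii). ∎

### B.2 A Matrix Without Large Constant Submatrices

**Lemma 4.** *For every $j\ge1$ there is a 0/1 matrix of rank at most $k_0=2^{(10j+5)2^j}$, with at least half its entries equal to one, whose constant submatrices have density at most $2^{-(4j+2)3^j}$. Its rows and columns are indexed by strings of length $2^{O(j)}$, and its entries are computable in time $2^{O(j)}$.*

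*Proof.* On $\{\pm1\}^4$, let

$$F_1(y)=\tfrac12(y_1y_2+y_2y_3+y_3y_4-y_1y_4).$$

The four signed terms have product $-1$, so $F_1$ takes values in $\{\pm1\}$. It remains nonconstant when any two variables are fixed.

Let $F_j$ apply $F_1$ to four copies of $F_{j-1}$ on disjoint variables. It has $K=4^j$ variables and is a homogeneous multilinear polynomial of degree $2^j$. By induction, at least $3^j$ variables must be fixed to make it constant.

Put $w=8j+4$. For $\alpha,\beta\in(\{0,1\}^w)^K$, consider the matrix with entries

$$F_j\big((-1)^{\langle\alpha_1,\beta_1\rangle},\dots,(-1)^{\langle\alpha_K,\beta_K\rangle}\big).$$

There are at most $K^{2^j}$ monomials, each of rank $2^{w2^j}$. Recode the more frequent value as one and the other as zero. This increases the rank by at most one, so the rank is at most $k_0$.

Let $(\alpha,\beta)$ be uniform on a constant submatrix of density $2^{-\Delta'}$. Choose a maximal $S\subseteq[K]$ for which some value of $(\alpha_S,\beta_S)$ has probability at least $2^{-3w|S|/2}$. Every value has probability at most $2^{\Delta'-2w|S|}$, so $|S|\le2\Delta'/w$.

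Condition on that value. The variables $\alpha$ and $\beta$ remain independent. By maximality, for every nonempty $S'$ disjoint from $S$, all values of $(\alpha_{S'},\beta_{S'})$ have probability below $2^{-3w|S'|/2}$. The Hadamard matrix of order $2^n$ has operator norm $2^{n/2}$, and hence

$$\big|\mathbb E(-1)^{\langle\alpha_{S'},\beta_{S'}\rangle}\big|\le2^{w|S'|/2}\,2^{-3w|S'|/4}=(2K)^{-|S'|}.$$

These bounds sum to at most $(1+1/(2K))^K-1<1$. By Fourier inversion, every assignment to the inputs of $F_j$ outside $S$ has positive probability. Thus fixing the inputs in $S$ makes $F_j$ constant. It follows that $|S|\ge3^j$ and $\Delta'\ge w3^j/2$. ∎

### B.3 Completing the Proof

Take the matrix of Lemma 4 for large $j$. Apply Lemma 3 with

$$r=\Big\lfloor\sqrt{(3/2)^j/5}\Big\rfloor,\qquad N=k=k_0^r,\qquad M=k^r.$$

This is allowed because $\log_2M=r^2(10j+5)2^j\le(2j+1)3^j$. We have $\log k=\Theta(j6^{j/2})$ and $r=\Theta((3/2)^{j/2})$. Since $\ln(3/2)/\ln6>0.22$, it follows that $r\ge(\log k)^{0.22}$ for large $j$. Also $16^r=k^{o(1)}$ and $m^r\le k^2$.

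**Part (a).** Generate the sampled columns by a random polynomial of degree less than $m$ over $\mathrm{GF}(2^{wK})$, which makes them $m$-wise independent. Fix an outcome with the two subsampling properties. The description consists of this polynomial, the $N$ row indices, the basis, and the coefficients of the rows in that basis. It has size $k^{O(1)}$. Given the description, every step of the learner in Lemma 3(i) takes time $(k/\varepsilon)^{O(1)}$. Section 3.1 gives the statement about known scores.

**Part (b).** We have $1/k\le4^{-r}/8$. Lemma 3(ii) gives query cost at least $k^{r/3-2}\ge k^{(\log k)^{1/5}}$.

**Part (c).** Let the oracle supply independent uniform signs $\chi_J(x)$. The proof of (a) used no property of these signs, so it still applies.

Suppose an algorithm draws at most $T$ examples and makes at most $T$ oracle calls in training and in each prediction. Choose $J$ uniformly from $\mathcal J$. After training, average $(1/3-s)1\{h(x)=0\}$ over $k$ fresh examples, and accept if the average exceeds $4^{-r}/100$.

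By Hoeffding's inequality, $\mu_J\ge4^{-r}/5$ with probability $1-o(1)$ over the oracle. If learning succeeds, (9) makes the expectation of the statistic at least $4^{-r}/40$. The acceptance probability is therefore at least $2/3-o(1)$. If the labels are instead Bernoulli variables of mean $1/3$, independent of everything else, the acceptance probability is $o(1)$.

By (8), the two experiments can be coupled to agree until a drawn instance repeats or an entry $\chi_J(\cdot)$ is queried. In the second experiment, $J$ is independent of the algorithm's view. The acceptance probabilities thus differ by at most

$$\frac{(T+k)^2}{M}+\frac{(k+1)T}{|\mathcal J|}.$$

This forces $T=\Omega(\sqrt M)$, which exceeds $k^{(\log k)^{1/5}}$. ∎

## Appendix C. Proof of Theorem 3

**Part (a).** We use Lemma 2 with $c=1/3$ and a different way of choosing strata. For $p\in\{1/3,2/3\}$ and either sign, define the known set

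$$\Lambda_{p,\pm}=\{x\in X_+:\ \pm(p-g(x))\ge\lambda^2/4\}.$$

Suppose $\mathbb Eu^2\ge\lambda^2$. Then $\Pr(|u|\ge\lambda/2)\ge\lambda^2/(2U^2)$. By (2), one of these four sets, say $\Lambda$ with value $p$, satisfies

$$D(\Lambda\cap\{e=p\})\ge\lambda^2/(8U^2).$$

Put $\eta=2^{-\mathrm{cc}(k+1)}\lambda^2/(16U^2)$. Draw $n=\lceil C(k/\eta)^2\rceil$ instances, for a sufficiently large constant $C$. Form the matrix whose columns are these instances and whose rows are all 0/1 vectors given by affine functions of $z$. Its rank is at most $k+1$. Partition it into at most $2^{\mathrm{cc}(k+1)}$ constant submatrices.

For each submatrix, let $V$ be the affine hull of the $z$-values of its columns. The strata are all the sets $\Lambda_{p,\pm}\cap\{z\in V\}$.

The indicator of $\{e=p\}$ is a row of the matrix. With probability at least $0.9$, at least $n\lambda^2/(16U^2)$ sample points lie in $\Lambda\cap\{e=p\}$. Some all-one submatrix of the partition then contains this row and at least $\eta n$ of those points. On its affine hull $V$, the function $\operatorname{logit}e$ is constant. Hence $e=p$ throughout $W=\Lambda\cap\{z\in V\}$.

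Every such hull is spanned by at most $k+1$ sample points. Apply a Chernoff bound to the remaining points, and a union bound over the at most $(n+1)^{k+1}$ spanning sets. With probability at least $0.9$, every set $\Lambda\cap\{z\in V\}$ that contains $\eta n$ sample points has mass at least $\eta/4$.

For each stratum, perform a reference run by rejection sampling, with a fixed budget that suffices for mass $\eta/4$. Return the tests

$$1_W,\qquad 1_W\,\varphi\,\frac\lambda g,\qquad 1_W\,\varphi\,\frac{\lambda^2}{4(p-g)}\qquad(\varphi\in\Phi).$$

Consider the stratum found above. If its sign is negative, $1_W$ has residual at least $\eta\lambda^2/16$. If its sign is positive, apply Lemma 1 with $w_1=fp/g$ and $w_0=(1-f)p/(p-g)$. With constant probability, one of the other tests has residual greater than $\eta\lambda^2\tau/16$. Lemma 2 gives the stated query cost.

**Part (b).** Take a 0/1 matrix of rank at most $k-1$ whose largest constant submatrix has density $2^{-\Delta}$, with $\Delta\ge\Delta(k-1)-1$. It has at most $2^k$ distinct rows and at most $2^k$ distinct columns, so $\Delta\le2k$. Complement it if necessary so that at least half its entries are ones. Its rank is then at most $k$.

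Apply Lemma 3 with $k_0=k$, $r=1$ and $N=M=2^{\lfloor\Delta/2\rfloor}$. Here $m=O(k^2)$, so the class has an SQ learner of size $k^{O(1)}$. Learning it from PU data to error $1/32$ requires query cost $\Omega(2^{\Delta/6}/k)$.

**The equivalence.** If the log-rank conjecture holds, part (a) gives quasi-polynomial query cost. Conversely, if quasi-polynomial query cost always suffices, part (b) gives $\Delta(k)\le(\log k)^{O(1)}$. The conjecture then follows from (1). ∎
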